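# Automatic Differentiation over Machine-Representable Parameters: Non-Differentiabilities Fade Exponentially with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the parameters of a neural network range over a finite set $\mathbb M$ of machine numbers. Lee, Park and Aiken (2023) bounded the density of parameters at which the network is non-differentiable or automatic differentiation (AD) misses its derivative. Their bound charges $1/|\mathbb M|$ for each non-differentiable point of each activation function.

We show that, behind $r$ dense or convolutional layers of width $n$, this charge shrinks by the factor $(256/(|\mathbb M|\sqrt n))^r+2re^{-n/60}$. This holds for every $\mathbb M$ if the activations are injective, and for every symmetric $\mathbb M$ if they are ReLU-like. Both decay rates are optimal up to their constants. Our theorem contains the earlier bound and also allows shared biases and residual connections.

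For wide fully-connected ReLU networks of depth $L$, the bound improves from $nL/|\mathbb M|$ to $(1+o(1))\,n/|\mathbb M|$ for every input, and to $O(\sqrt n/|\mathbb M|^2)$ on average over machine-representable inputs. Both estimates are tight. The main tool is a Littlewood–Offord inequality of sum-product type.

## 1. Introduction

Automatic differentiation (AD) applies the chain rule to a program, and deep learning depends on it. With non-differentiable primitives it can fail. The program $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ computes the identity, yet standard AD returns $0$ at $x=0$ (Kakade & Lee, 2018). For broad classes of programs, such failures form a Lebesgue null set (Bolte & Pauwels, 2020; Lee et al., 2020; Mazza & Pagani, 2021).

A null set can contain every machine number. Lee, Park and Aiken (2023), cited below as LPA, therefore counted the bad parameters in $\mathbb M^W$, where $\mathbb M\subseteq\mathbb R$ is finite and $W$ is the number of parameters. For a network in their class with $N$ ReLU neurons, they bounded the density of bad parameters by $N/|\mathbb M|$. They also constructed networks that attain their bounds up to a constant factor.

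This guarantee is empty once $N\ge|\mathbb M|$, which is common for 16-bit formats. However, in the extremal networks of LPA, every non-differentiable neuron lies in the first layer or has a single input. Most neurons of a practical network sit behind many wide layers. We ask how much such neurons contribute to the bad set.

**Summary of results.**

- We strengthen the density bounds of LPA (their Theorems 3.3 and 4.2) term by term, for a larger class of networks. Each preceding layer of width $n$ gains a factor $O(1/(|\mathbb M|\sqrt n))$, down to a floor that is exponentially small in $n$ (Theorem 1). No arithmetic structure of $\mathbb M$ is needed, apart from symmetry in the ReLU case.
- Fixed-point numbers attain this rate of decay, and the floor cannot be removed (Theorem 2).
- The gain comes from an anti-concentration inequality for inner products of independent random vectors, in which the largest atoms of the two factors multiply (Theorem 3).
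- For wide fully-connected ReLU networks, we obtain bounds that do not grow with the depth. The worst-case bound has the optimal leading constant. The average-case bound has the optimal order $\sqrt n/|\mathbb M|^2$ (Theorems 4 and 5).

As an example, take half-precision parameters and a fully-connected ReLU network of width $4096$ and depth $100$. The earlier bound exceeds $6$. Ours is below $0.065$ for every input, and below $10^{-5}$ on average over half-precision inputs.

**Organization.** Section 2 fixes the setting. Section 3 states the general results, and Section 4 applies them to standard architectures. Sections 5–7 cover related work, scope and conclusions. Full proofs are in Appendices A–C.

## 2. Problem Setup

### 2.1 Notation and Definitions

Throughout, $\mathbb M\subseteq\mathbb R$ is finite and $m\triangleq|\mathbb M|\ge2$. We call $\mathbb M$ *symmetric* if $\mathbb M=-\mathbb M$, as is the case for the finite numbers of any IEEE floating-point format. We write $[n]\triangleq\{1,\dots,n\}$. For $f:\mathbb R\to\mathbb R$, let $\mathsf{ndf}(f)$ be its set of non-differentiable points and $\mathsf{bdz}(f)$ the boundary of $f^{-1}(0)$.

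All random variables take finitely many values. Let $Q(X)\triangleq\max_t\Pr(X=t)$. For a fixed $x\in\mathbb R^d$, let
$$q(x)\triangleq Q(\langle u,x\rangle),\qquad u\text{ uniform on }\mathbb M^d .$$
Adding an independent variable cannot increase $Q$. Hence
$$q(x)\le q(x')\ \text{ if $x'$ is a subvector of $x$},\qquad q(x)\le 1/m\ \text{ if }x\ne0. \tag{1}$$

### 2.2 Neural Networks

A network has a fixed input $z_0=c$ and parameters $w=(w_1,\dots,w_L)\in\mathbb R^W$, where the vector $w_l$ belongs to layer $l$. It computes
$$y_l=\tau_l(z_0,\dots,z_{l-1},w_l),\qquad z_{l,i}=\sigma_{l,i}(y_{l,i}),\qquad l\in[L].$$
Each $\tau_l$ is analytic. Each $\sigma_{l,i}$ is continuous and piecewise-analytic with finitely many pieces. We index neurons by $\nu=(l,i)$ and regard $y_\nu$ and $z_\nu$ as functions of $w$. This is the model of LPA, except that a layer may read all earlier layers.

A neuron $\nu$ of layer $l$ is:

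- *biased* if $\tau_\nu=f+v$, where $v$ is a parameter of layer $l$ on which $f$ does not depend. Other neurons of the layer may share $v$.
- *biaffine* if $\tau_\nu=a+\sum_k a_k\,w_{l,k}\,z_{\pi(k)}$. Here $k$ runs over distinct parameters of layer $l$, the numbers $a$ and $a_k\neq0$ are constants, and each $z_{\pi(k)}$ is an input coordinate or an earlier neuron. The $\pi(k)$ are the *parents* of $\nu$.

We define the *critical set* $C_\nu$ backwards from the last layer. Call $\nu$ *watched* if it is a parent of a biaffine neuron with non-empty critical set, and put
$$C_\nu\triangleq\begin{cases}\mathsf{ndf}(\sigma_\nu)\cup\mathsf{bdz}(\sigma_\nu)&\text{if $\nu$ is watched},\\ \mathsf{ndf}(\sigma_\nu)&\text{otherwise.}\end{cases}$$
A network is *admissible* if each neuron with $C_\nu\neq\emptyset$ is biased or biaffine. LPA assume that every layer has bias parameters or is "well-structured biaffine". This makes every neuron biased or biaffine, so their networks are admissible.

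### 2.3 Automatic Differentiation

The output $D^{\mathtt{AD}}z_L(w)$ of AD is obtained by the chain rule. It uses the true derivative of each $\tau_l$, and the true derivative of each $\sigma_\nu$ where that exists. At points of $\mathsf{ndf}(\sigma_\nu)$ it may use any real number. As in LPA, arithmetic is exact.

### 2.4 Incorrect and Non-Differentiable Sets

Let $\Omega\triangleq\mathbb M^W$. Following LPA, the *non-differentiable set* $\mathsf{ndf}_\Omega(z_L)$ consists of the $w\in\Omega$ at which $z_L$ has no derivative. The *incorrect set* $\mathsf{inc}_\Omega(z_L)$ consists of those at which the derivative exists and differs from $D^{\mathtt{AD}}z_L(w)$. For the input $c$, we study
$$\Delta(c)\triangleq\frac{|\mathsf{ndf}_\Omega(z_L)\cup\mathsf{inc}_\Omega(z_L)|}{|\Omega|}.$$
We treat densities as probabilities for a uniformly random $w\in\Omega$.

## 3. Correctness of Automatic Differentiation for Wide Neural Networks

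We first say what it means for a neuron to sit behind $r$ wide layers. Fix $n\ge2$.

**Definition 1.** An *$n$-block* $B$ is a tuple of $n$ neurons of one layer $l$ whose pre-activations have the form
$$y_j=\langle u_j,x_B\rangle+h_j,\qquad j\in[n].$$
Here $u_1,\dots,u_n$ are disjoint lists of distinct parameters of layer $l$. The vector $x_B$ depends only on $w_1,\dots,w_{l-1}$, and no $h_j$ depends on $u_1,\dots,u_n$. We also require one of the following:

- **(a)** The $n$ activation functions are injective.
- **(b)** They are positive and injective on $(0,\infty)$, the set $\mathbb M$ is symmetric, and every $h_j\ge0$ on $\Omega$.

We write $z_B\in\mathbb R^n$ for the outputs of the block.

Condition (a) covers the identity, LeakyReLU, ELU and tanh. Condition (b) covers ReLU, GELU, SiLU and HardSwish. Typical blocks are $n$ neurons of a dense layer, or $n$ channels of a convolution at one position. A bias corresponds to an entry $1$ of $x_B$.

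**Definition 2.** An *$n$-chain of length $r\ge1$* for a neuron $\nu$ is a sequence of $n$-blocks $B_1,\dots,B_r$, in strictly increasing layers before that of $\nu$, such that:

1. $x_{B_1}\neq0$ for all $w\in\Omega$;
2. $z_{B_k}$ is a subvector of $x_{B_{k+1}}$ for $k<r$;
3. $y_\nu=\langle u,z_{B_r}\rangle+h$, where $u$ lists $n$ distinct parameters of the layer of $\nu$ and $h$ does not depend on $u$.

### 3.1 Bounds for the Non-Differentiable and Incorrect Sets

**Theorem 1.** *Consider an admissible network and $n\ge2$. For each neuron $\nu$, let $r(\nu)$ be either $0$ or the length of some $n$-chain for $\nu$. Then*
$$\Delta(c)\le\frac1{|\mathbb M|}\sum_\nu|C_\nu|\cdot\min\Big\{1,\ \rho^{\,r(\nu)}+2r(\nu)\,e^{-n/60}\Big\},\qquad \rho\triangleq\frac{256}{|\mathbb M|\sqrt n}.$$

In the setting of LPA, a neuron can be watched only if the next layer lacks bias parameters. So replacing every minimum by $1$ already gives their Theorems 3.3 and 4.2. Keeping the minimum changes the power of $|\mathbb M|$ in the main term from $-1$ to $-(r+1)$. This is consistent with their lower bounds, in which no non-differentiable neuron has a chain.

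Both terms of the new factor are needed.

**Theorem 2.** *Let $\mathbb M=\{-K,\dots,K\}$ with $K\ge1$, let $n\ge2$ be even, and let $r\ge1$. There is a fully-connected network with biases such that $\sum_\nu|C_\nu|=1$, its only non-differentiable neuron has an $n$-chain of length $r$, and*
$$\frac{|\mathsf{ndf}_\Omega(z_L)|}{|\Omega|}\ge\frac1{|\mathbb M|}\max\Big\{\frac12\Big(\frac1{|\mathbb M|\sqrt n}\Big)^{r},\ 2^{-n}\Big\}.$$

Thus Theorem 1 is optimal apart from its numerical constants and the factor $r$ in the floor.

### 3.2 Connection to Anti-Concentration

Theorem 1 rests on the following inequality.

**Theorem 3.** *Let $\mathbb M\subseteq\mathbb R$ be any finite set with $|\mathbb M|\ge2$. Let $Z=(Z_1,\dots,Z_s)$ have independent, never-zero coordinates with $Q(|Z_j|)\le\kappa$ for all $j$. Then*
$$\mathbb E\,q(Z)\le\frac1{|\mathbb M|}\Big(\frac{32\,\kappa}{\sqrt{s+1}}+\big(\tfrac34\big)^{\lfloor s/4\rfloor}\Big).$$

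The important feature is the product $\kappa/|\mathbb M|$. A single term $u_jZ_j$ can have an atom of size $\min\{\kappa,1/|\mathbb M|\}$, for example when both factors are uniform on geometric progressions with the same ratio. So the product does not follow by applying a classical concentration inequality to the individual terms. Moreover, the most likely value in $q(Z)$ may depend on $Z$, which lets us iterate the inequality across layers.

We now outline the proofs. A Fourier comparison replaces four terms of $\langle u,Z\rangle$ by one variable of the form
$$(u-\tilde u)z+\eta\,g\,z',$$
where $\eta\in\{0,\pm1\}$ and $g$ is a random gap between cyclically consecutive elements of $\mathbb M$. With probability at least $1/4$, the last term is non-zero and fits inside the gap of $\mathbb Mz$ next to $uz$. On that event, and given the other variables, the sum determines both $u$ and $z'$. This is why the two atoms multiply.

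Theorem 1 follows by applying Theorem 3 to each block of a chain. The details are in Appendices A and B.

## 4. Correctness of Automatic Differentiation for Standard Architectures

### 4.1 Fully-Connected Networks

An *$(n,L)$-network* has input dimension $n$ and $L$ fully-connected ReLU layers of width $n$. We consider the range
$$120\ln(L|\mathbb M|)\le n\le|\mathbb M|, \tag{2}$$
which permits depths exponential in the width. The bound of LPA for these networks is $nL/|\mathbb M|$.

**Theorem 4.** *Let $\mathbb M$ be symmetric and assume (2). An $(n,L)$-network, with or without biases, satisfies*
$$\max_{c\in\mathbb R^n}\Delta(c)\le\frac n{|\mathbb M|}+\frac{513\sqrt n}{|\mathbb M|^2},\qquad \frac1{|\mathbb M|^n}\sum_{c\in\mathbb M^n}\Delta(c)\le\frac{514\sqrt n}{|\mathbb M|^2}.$$

All layers after the first therefore contribute only $O(\sqrt n/|\mathbb M|^2)$ in total. The next result shows that the first bound is asymptotically exact when $n=o(|\mathbb M|)$, and that the second has the right order.

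**Theorem 5.** *Let $\mathbb M=\{-K,\dots,K\}$ with $K\geq 1$, let $n$ be even, and assume (2). The $(n,L)$-network with biases satisfies*
$$\max_{c\in\mathbb M^n}\Delta(c)\ge\frac n{|\mathbb M|}\Big(1-\frac n{|\mathbb M|}\Big),\qquad \frac1{|\mathbb M|^n}\sum_{c\in\mathbb M^n}\Delta(c)\ge\frac{\sqrt n}{5|\mathbb M|^2}.$$

The proofs are in Appendices B.4 and C.3.

### 4.2 Convolutional Networks and Transformers

Consider a convolutional ReLU network over a symmetric $\mathbb M$, with one bias per channel and at least $n$ channels per layer. Assume that no window consists only of padding. Residual connections that add earlier ReLU outputs to a pre-activation are allowed, since they give $h_j\ge0$.

Following one position of each window backwards gives every neuron of layer $l\geq 2$ a chain of length $l-1$. If layer $l$ has $N_l$ neurons, Theorem 1 yields
$$\Delta(c)\le\frac1{|\mathbb M|}\sum_{l=1}^LN_l\big(\rho^{\,l-1}+2(l-1)e^{-n/60}\big).$$

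Next consider a Transformer of model dimension $n$, with no parameters shared between layers. Suppose its only non-smooth units are $N$ biased ReLU neurons, each applied to a dense affine function of the output of a LayerNorm with a learnable shift.

Attention is analytic, and so is LayerNorm with its usual positive stabilizing constant. The network is therefore admissible. The LayerNorm outputs at one token form a block of type (a), with $x_B=(1)$ and with the shifts as the $u_j$. Hence, for every $\mathbb M$ and every input,
$$\Delta(c)\le\frac{256N}{|\mathbb M|^2\sqrt n}+\frac{2Ne^{-n/60}}{|\mathbb M|}.$$

## 5. Related Work

The closest work is LPA, from which we take the problem and the two bad sets. Our Lemma B.1 adapts their reduction to pre-activations that hit critical points, including their use of $\mathsf{bdz}$. Lemma B.2 is their counting argument. Their separate results on the incorrect set alone and on Clarke subderivatives complement ours.

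Later work has mainly studied what AD returns at a non-smooth point. Park, Chun and Lee (2024) give conditions under which it returns a Clarke subderivative, covering shared biases, minibatches and max-pooling. Baumgärtner and Bethke (2024) obtain such guarantees from a linear independence condition. The effects of rounding are studied empirically by Bertoin et al. (2021) and Boustany (2024), and through expressivity by Park, Park and Hwang (2026). We know of no earlier improvement of the density bounds of LPA.

Theorem 3 belongs to Littlewood–Offord theory (Erdős, 1945); see Costello (2013) for bilinear forms. Its proof combines four known ideas:

- Lemma A.1 is a weak form of the inequality of Leader and Radcliffe (1994). We prove it only to fix a constant.
- Extracting a well-spread component from each summand is standard in Kolmogorov–Rogozin inequalities (see Kesten, 1969).
- Fourier comparison with a lazy random walk goes back to Halász (1977) and Kahn, Komlós and Szemerédi (1995).
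- Placing small differences inside consecutive gaps is the "squeezing" method for sumsets (Ruzsa et al., 2021; Hanson et al., 2022).

To our knowledge, the resulting inequality and its iteration through a network are new.

## 6. Discussion

**Extensions.** Our upper bounds remain true for $\ell\circ z_L$ with any differentiable loss $\ell$, by the chain rule. A minibatch can be treated as one network whose copies share parameters within each layer. The sum in Theorem 1 then runs over the neurons of all copies.

**Limitations.** Like LPA, we count parameters uniformly and ignore rounding inside the computation. Our results do not describe the parameters visited during training, and rounding can create exact zeros that exact arithmetic avoids. We do not cover max-pooling or parameters shared between layers.

Saturating activations such as HardSigmoid are allowed in the network but do not form blocks. For ReLU, some condition on the signs of $\mathbb M$ is needed: if $\mathbb M=\{-K,\dots,0\}$ and $c=0$, then every pre-activation of a dense network with biases equals its bias, at every depth. Finally, we have not optimized the constants, and the floor $e^{-n/60}$ is small only for widths of several hundred or more.

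## 7. Conclusion

The cost of a non-differentiable activation depends on where it sits. Each wide layer in front of it reduces the cost by a factor of order $|\mathbb M|\sqrt n$, down to an exponentially small floor, and fixed-point numbers show that this rate is optimal. As a result, AD can be certified on most machine-representable parameters even when a network has far more neurons than the format has numbers.

## Appendix A. Anti-Concentration of Inner Products

### A.1 Lemmas (Basic)

We use two elementary facts. If $X$ takes finitely many values and $\varphi_X(\theta)\triangleq\mathbb Ee^{i\theta X}$, then
$$\Pr(X=0)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\varphi_X(\theta)\,d\theta. \tag{3}$$
If $S\sim\mathrm{Bin}(k,\lambda)$, then $\mathbb E\frac1{S+1}=\frac{1-(1-\lambda)^{k+1}}{\lambda(k+1)}$. By Jensen's inequality,
$$\mathbb E\,(S+1)^{-1/2}\le(\lambda(k+1))^{-1/2}. \tag{4}$$

We also use the theorem of de Bruijn et al. (1951): in $\{0,\dots,N\}^k$ with the coordinatewise order, no antichain is larger than the largest level $\{v:\sum_iv_i=t\}$.

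**Lemma A.1.** *Let $k\ge1$, and let $X_1,\dots,X_k$ be independent with $Q(X_i)\le\beta\le1/2$. Then $Q(\sum_iX_i)\le4\beta/\sqrt{k+1}$.*

*Proof.* Put $h=\lfloor1/(2\beta)\rfloor$. Then $h\ge1$, $h\ge1/(4\beta)$ and $\beta\le1/(2h)$.

The probability vectors with entries at most $1/(2h)$ form a polytope whose vertices are the uniform laws on sets of size $2h$. Since $\Pr(\sum_iX_i=t)$ is linear in each law, we may assume that each $X_i$ is uniform on such a set.

List each set in increasing order. The solutions of $\sum_ix_i=t$ then form an antichain in $\{0,\dots,2h-1\}^k$. Hence $Q(\sum_iX_i)\le Q(\sum_iV_i)$, where the $V_i$ are independent and uniform on $\{0,\dots,2h-1\}$.

Write $V_i=R_i+h\varepsilon_i$, with $R_i$ uniform on $\{0,\dots,h-1\}$ and $\varepsilon_i$ an independent fair bit. The event $\sum_iV_i=t$ requires $\sum_iR_i\equiv t\pmod h$, which has probability $1/h$. Given the $R_i$, it also prescribes $\sum_i\varepsilon_i$. Therefore
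$$Q\Big(\sum_iV_i\Big)\le\frac1h\binom k{\lfloor k/2\rfloor}2^{-k}\le\frac{4\beta}{\sqrt{k+1}}.$$
For the last step, the square of $\binom{2j}j4^{-j}=\prod_{i\le j}\frac{2i-1}{2i}$ is at most $\prod_{i\le j}\frac{2i-1}{2i+1}=\frac1{2j+1}$. The central binomial probability for $k=2j-1$ equals that for $k=2j$. ∎

### A.2 Lemmas (Technical)

Write $\mathbb M=\{a_1<\dots<a_m\}$. Define the right and left gaps by
$$g_{+1}(a_i)=a_{i+1}-a_i\ \ (i<m),\qquad g_{-1}(a_i)=a_i-a_{i-1}\ \ (i>1),$$
and $g_{+1}(a_m)=g_{-1}(a_1)=a_m-a_1$. These gaps have two properties:

- **(G1)** For $u$ uniform on $\mathbb M$, the variables $g_{+1}(u)$ and $g_{-1}(u)$ have the same law.
- **(G2)** The intervals $(a,a+g_{+1}(a)]$ for $a\in\mathbb M$ are pairwise disjoint. So are the intervals $[a-g_{-1}(a),a)$.

Let $z>0$ be a random variable with $Q(z)\le\kappa$, and let $z'$ be a copy of it. Let $u,\tilde u,u'$ be uniform on $\mathbb M$. Let $\eta$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Take these six variables to be independent, and define
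$$Y\triangleq(u-\tilde u)z+\eta\,g_{+1}(u')\,z',\qquad \psi(\theta)\triangleq\mathbb E_z|\varphi_u(\theta z)|.$$

**Lemma A.2.** *For all $\theta\in\mathbb R$, we have $\psi(\theta)^4\le\varphi_Y(\theta)$.*

*Proof.* The characteristic function of $(u-\tilde u)z$ is $\mathbb E_z|\varphi_u(\theta z)|^2\ge\psi(\theta)^2$.

Let $u^+$ be the cyclic successor of $u$ in $\mathbb M$. It is uniform on $\mathbb M$, and $|u^+-u|=g_{+1}(u)$. So for real $t$,
$$|\varphi_u(t)|^2=\Big|\mathbb E\,\frac{e^{itu}+e^{itu^+}}2\Big|^2\le\mathbb E\cos^2\frac{t\,g_{+1}(u)}2=\mathbb E\,e^{it\eta g_{+1}(u')}.$$
Substitute $t=\theta z'$ and average over $z'$. This shows that the characteristic function of $\eta g_{+1}(u')z'$ is also at least $\psi(\theta)^2$. The two summands of $Y$ are independent, so the bounds multiply. ∎

**Lemma A.3.** *Let $k\ge1$, and let $Y_1,\dots,Y_k$ be independent copies of $Y$. Then*
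$$Q(Y_1+\dots+Y_k)\le\frac1m\Big(\frac{16\kappa}{\sqrt{k+1}}+\big(\tfrac34\big)^k\Big).$$

*Proof.* Consider the event
$$G\triangleq\{\eta\ne0\ \text{ and }\ g_{+1}(u')z'\le g_\eta(u)z\}.$$
Given $\eta=\pm1$, the two sides of the inequality are independent and identically distributed, by (G1). Thus $\lambda\triangleq\Pr(G)\in[\frac14,\frac12]$.

Fix $t\in\mathbb R$, and condition on $z,\tilde u,u'$ and on $\eta=1$. If $G$ holds and $Y=t$, then
$$\frac tz+\tilde u=u+\frac{g_{+1}(u')z'}z\in(u,\,u+g_{+1}(u)].$$
By (G2), at most one value of $u$ is possible. The equation $Y=t$ then determines $z'$. So the conditional probability of $G\cap\{Y=t\}$ is at most $\kappa/m$. The same holds for $\eta=-1$, using the left intervals.

It follows that $\Pr(G,\,Y=t)\le\kappa/(2m)$, and so $Q(Y\mid G)\le2\kappa/m$.

The event $G$ does not involve $\tilde u$, and $Y$ is injective in $\tilde u$ because $z>0$. Hence $Q(Y\mid G)$ and $Q(Y\mid G^c)$ are both at most $1/m$. In particular,
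$$Q(Y\mid G)\le\beta\triangleq\min\{1,2\kappa\}/m\le1/2.$$

Now condition on the set of copies for which $G$ holds, and let $S\sim\mathrm{Bin}(k,\lambda)$ be its size. The copies remain independent.

- If $S=0$, their sum has atoms at most $1/m$. This case has probability at most $(3/4)^k$.
- If $S\ge1$, Lemma A.1 applied to those $S$ copies bounds the atoms of the sum by $8\kappa/(m\sqrt{S+1})$.

Averaging with (4) and $\lambda\ge1/4$ proves the claim. ∎

### A.3 Theorem 3 (Main Proof)

Put $k=\lfloor s/4\rfloor$. If $k=0$, the claim follows from (1), so assume $k\ge1$.

Let $v$ be uniform on $\mathbb M^s$ and independent of $Z$. For each value $x$ of $Z$, choose a most likely value $t(x)$ of $\langle v,x\rangle$. Then $X\triangleq\langle v,Z\rangle-t(Z)$ satisfies $\Pr(X=0)=\mathbb E\,q(Z)$.

Let $\psi_j$ and $Y^{(j)}$ be the objects of Appendix A.2 for $z=|Z_j|$. The $Z_j$ are independent and $|\varphi_u|$ is even, so
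$$|\varphi_X(\theta)|\le\mathbb E\prod_{j=1}^s|\varphi_u(\theta Z_j)|=\prod_{j=1}^s\psi_j(\theta)\le\frac1s\sum_{j=1}^s\psi_j(\theta)^s\le\frac1s\sum_{j=1}^s\varphi_{Y^{(j)}}(\theta)^k.$$
The last two steps use the AM–GM inequality, $0\le\psi_j\le1$, and Lemma A.2.

Average over $\theta\in[-T,T]$ and let $T\to\infty$. By (3), $\mathbb E\,q(Z)$ is at most the mean over $j$ of the probability that $k$ independent copies of $Y^{(j)}$ sum to $0$. Lemma A.3 and $k+1\ge(s+1)/4$ finish the proof. ∎

## Appendix B. Upper Bounds on $|\mathsf{ndf}_\Omega(z_L)\cup\mathsf{inc}_\Omega(z_L)|$

### B.1 Lemmas (Basic)

For a biased neuron $\nu$, let $H_\nu(t)\triangleq\{w\in\Omega:y_\nu(w)=t\}$. For a biaffine neuron, let $H_\nu(t)$ be the set of $w\in\Omega$ at which $y_\nu(w)=t$ and some parent of $\nu$ is non-zero.

**Lemma B.1.** *In an admissible network,*
$$\mathsf{ndf}_\Omega(z_L)\cup\mathsf{inc}_\Omega(z_L)\subseteq\bigcup_\nu\bigcup_{t\in C_\nu}H_\nu(t).$$

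*Proof.* Let $w\in\Omega$ lie outside the union. We prove two statements for every $\nu$, by induction on its layer:

1. $z_\nu$ is differentiable at $w$, and AD returns its derivative.
2. If $\nu$ is watched and $z_\nu(w)=0$, then $z_\nu$ vanishes on a neighborhood of $w$ in $\mathbb R^W$.

By statement 1 for earlier layers and the chain rule, $y_\nu$ is differentiable at $w$ and AD returns its derivative.

*Case $y_\nu(w)\notin C_\nu$.* Then $\sigma_\nu$ is differentiable at $y_\nu(w)$, which gives statement 1. Under the hypothesis of statement 2, the point $y_\nu(w)$ lies in $\sigma_\nu^{-1}(0)$ but not on its boundary. So it is an interior point, and continuity of $y_\nu$ gives statement 2.

*Case $y_\nu(w)=t\in C_\nu$.* Since $w\notin H_\nu(t)$, the neuron is biaffine and all its parents vanish at $w$. Each parent is a constant input or a watched neuron, so it vanishes near $w$. Hence $y_\nu$ and $z_\nu$ are constant near $w$. AD multiplies the zero derivative of $y_\nu$ by a real number and returns $0$. Both statements follow. ∎

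**Lemma B.2.** *If a neuron $\nu$ of layer $l$ is biased or biaffine, then $\Pr(H_\nu(t)\mid w_1,\dots,w_{l-1})\le1/m$.*

*Proof.* Fix the earlier layers. If $\nu$ is biaffine and all its parents vanish, the event is empty. Otherwise $y_\nu$ is an injective function of one particular parameter, namely the bias or the weight of a non-zero parent. Condition on all the other parameters. ∎

### B.2 Theorem 1 (Main Lemmas)

Put $\epsilon\triangleq e^{-n/60}$.

**Lemma B.3.** *Let $B$ be an $n$-block. Fix all parameters other than $u_1,\dots,u_n$, and suppose that $x_B\ne0$. Then*
$$\mathbb E\big[q(z_B)\mathbf 1_{z_B\ne0}\big]\le\rho\,q(x_B)+\frac{5\epsilon}{4m},\qquad\Pr(z_B=0)\le\frac{3\epsilon}4.$$

*Proof.* Put $q_0=q(x_B)\le1/2$. The pre-activations $y_1,\dots,y_n$ of the block are independent, and $Q(y_j)=q_0$. Write $z_B=(\zeta_1,\dots,\zeta_n)$.

Under condition (a), call $j$ *active* if $\zeta_j\ne0$. By injectivity, this has probability at least $1/2$, and $Q(|\zeta_j|)\le2q_0$.

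Under condition (b), call $j$ *active* if $y_j>0$. The variable $\langle u_j,x_B\rangle$ is symmetric and $h_j\ge0$, so this has probability at least $(1-q_0)/2\ge1/4$. On this event, $\zeta_j$ is positive and determines $y_j$.

In both cases, each $j$ is active with probability at least $1/4$, independently of the others. Given that $j$ is active, $\zeta_j$ is non-zero and $|\zeta_j|$ has atoms at most $4q_0$. In particular, since $n\ge2$,
$$\Pr(z_B=0)\le(3/4)^n\le\tfrac34\epsilon.$$

Condition on the active set $J$, and let $s=|J|$. If $s\ge1$, then (1) and Theorem 3 applied to $(\zeta_j)_{j\in J}$ give
$$\mathbb E\big[q(z_B)\mathbf 1_{z_B\neq0}\mid J\big]\le\frac1m\Big(\frac{128\,q_0}{\sqrt{s+1}}+\big(\tfrac34\big)^{\lfloor s/4\rfloor}\Big).$$
By (1), this also holds for $s=0$.

The right side is non-increasing in $s$, and $s$ stochastically dominates $\mathrm{Bin}(n,\frac14)$. By (4), $\mathbb E(s+1)^{-1/2}\le2/\sqrt n$. Since $\lfloor s/4\rfloor\ge(s-3)/4$, we also have
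$$\mathbb E\big(\tfrac34\big)^{\lfloor s/4\rfloor}\le\big(\tfrac43\big)^{3/4}\Big(1-\frac{1-(3/4)^{1/4}}4\Big)^n\le\frac54\,\epsilon.$$
Here we used $(4/3)^{3/4}<1.25$ and $(1-(3/4)^{1/4})/4>0.017>1/60$. Averaging over $J$ completes the proof. ∎

**Lemma B.4.** *In any network, let $\nu$ be a biased or biaffine neuron with an $n$-chain of length $r$. Then, for every $t$,*
$$\Pr(H_\nu(t))\le\frac1m\min\{1,\ \rho^r+2r\epsilon\}.$$

*Proof.* By Lemma B.2, we may assume $\rho\le1$ and need only prove the second bound. Define
$$A_0\triangleq\Omega,\qquad A_k\triangleq\{z_{B_1}\ne0,\dots,z_{B_k}\ne0\},$$
$$\alpha_0\triangleq1/m,\qquad \alpha_k\triangleq\mathbb E\big[q(z_{B_k})\mathbf 1_{A_k}\big].$$

The event $A_{k-1}$ depends only on layers before that of $B_k$, and $x_{B_k}\ne0$ on it. By (1), $q(x_{B_1})\le1/m$ and $q(x_{B_k})\le q(z_{B_{k-1}})$ for $k\ge2$. Applying Lemma B.3 on $A_{k-1}$ therefore gives
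$$\alpha_k\le\rho\,\alpha_{k-1}+\frac{5\epsilon}{4m},\qquad\Pr(A_{k-1}\setminus A_k)\le\frac{3\epsilon}4.$$
Since $\rho\le1$, it follows that
$$\alpha_r\le\frac1m\Big(\rho^r+\frac54r\epsilon\Big),\qquad \Pr(A_r^c)\le\frac34r\epsilon.$$

Recall that $y_\nu=\langle u,z_{B_r}\rangle+h$. Conditioning on all parameters other than $u$ shows that $\Pr(H_\nu(t)\cap A_r)\le\alpha_r$.

The event $A_r$ depends only on layers before that of $\nu$. So Lemma B.2 gives $\Pr(H_\nu(t)\cap A_r^c)\le\Pr(A_r^c)/m$. Adding the two estimates proves the lemma. ∎

### B.3 Theorem 1 (Main Proof)

Take a union bound in Lemma B.1. Estimate $\Pr(H_\nu(t))$ by Lemma B.2 when $r(\nu)=0$, and by Lemma B.4 otherwise. ∎

### B.4 Theorem 4 (Main Proof)

Condition (2) gives $\epsilon\le(Lm)^{-2}$ and $m\ge n\ge84$. Hence $\rho\le1/2$. Every neuron has $C_\nu=\{0\}$.

*Worst case.* If there are no biases and $c=0$, then all activations vanish and every $H_\nu(0)$ is empty, so $\Delta(c)=0$. Otherwise, the first $l-1$ layers form a chain for every neuron of layer $l\ge2$. By Theorem 1,
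$$\Delta(c)\le\frac nm\sum_{r=0}^{L-1}(\rho^r+2r\epsilon)\le\frac nm\Big(1+2\rho+\frac1{m^2}\Big)\le\frac nm+\frac{513\sqrt n}{m^2}.$$

*Average case.* Apply Lemma B.1 for each fixed $c\in\mathbb M^n$. The average of $\Delta(c)$ is then at most $\sum_\nu\Pr_{c,w}(H_\nu(0))$, where the sum runs over the $nL$ ReLU neurons.

To estimate these probabilities, regard $c_1,\dots,c_n$ as the parameters of a new first layer with identity activations. This layer is a block of type (a) with $x_B=(1)$. In the enlarged network, a neuron of the original layer $l$ has a chain of length $l$, and its event $H_\nu(0)$ is unchanged. Lemma B.4 bounds the sum by
$$\frac nm\sum_{l=1}^L(\rho^l+2l\epsilon)\le\frac nm\Big(2\rho+\frac2{m^2}\Big)\le\frac{514\sqrt n}{m^2}.\qquad∎$$

## Appendix C. Lower Bounds on $|\mathsf{ndf}_\Omega(z_L)|$

In this appendix, $\mathbb M=\{-K,\dots,K\}$, $m=2K+1\ge3$, and $n\ge2$ is even.

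### C.1 Lemmas (Basic)

**Lemma C.1.** *Let $\sigma$ map $\mathbb Z$ to $\mathbb Z$, with $|\sigma(t)|\le|t|$ on $\mathbb Z$. Consider a network with input $0$, then $r\ge1$ fully-connected layers of width $n$ with biases and activation $\sigma$, and then one neuron with pre-activation $y=\langle u,z_r\rangle+b$. Then*
$$\Pr(y=0)\ge\frac1{2m(m\sqrt n)^r}.$$

*Proof.* All pre-activations are integers. Each parameter has mean $0$ and variance $(m^2-1)/12$.

Put $R_l=m(m\sqrt n)^{l-1}$ and $R=R_{r+1}$. We claim that $\mathbb Ey_{l,j}^2\le R_l^2/12$ for $l\le r$. This holds for $l=1$, and the inductive step is
$$\mathbb Ey_{l+1,j}^2\le\frac{m^2}{12}\Big(1+\frac{nR_l^2}{12}\Big)\le\frac{m^2nR_l^2}{12}=\frac{R_{l+1}^2}{12}.$$

Write $y=U-U'+b$, where $U=\sum_{j\le n/2}u_jz_{r,j}$ and $U'=-\sum_{j>n/2}u_jz_{r,j}$. Given $w_1,\dots,w_{r-1}$, the variables $U$ and $U'$ are independent and identically distributed. Moreover,
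$$\mathbb EU^2\le\frac n2\cdot\frac{m^2}{12}\cdot\frac{R_r^2}{12}=\frac{R^2}{288}.$$
By Chebyshev's inequality, $\Pr(|U|\le R/8)\ge7/9$.

Cover the integers of $[-R/8,R/8]$ by disjoint sets $I$ of $K+1$ consecutive integers. Since $K+1\ge m/2$ and $R/m\ge3\sqrt2>4$, at most $R/(2m)+1\le3R/(4m)$ such sets are needed. Conditional independence, Jensen's inequality and the Cauchy–Schwarz inequality give
$$\Pr(|U-U'|\le K)\ge\sum_I\Pr(U\in I,\,U'\in I)\ge\sum_I\Pr(U\in I)^2\ge\Big(\frac79\Big)^2\frac{4m}{3R}\ge\frac m{2R}.$$
On this event, the independent bias $b$ equals $U'-U$ with probability $1/m$. Thus $\Pr(y=0)\ge1/(2R)$. ∎

**Lemma C.2.** *For the $(n,L)$-network with biases and input $c$, put $p(c)\triangleq\Pr(y_{1,1}=0)$. Then*
$$\frac{|\mathsf{ndf}_\Omega(z_L)|}{|\Omega|}\ge\big(1-(1-p(c))^n\big)\big(1-L(5/6)^n\big).$$

*Proof.* With probability $1-(1-p(c))^n$, some $y_{1,j}$ equals $0$. Condition on such a $w_1$, take the least such $j$, and vary only the bias of that neuron.

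Decreasing this bias changes no activation, so the left derivative of $z_L$ is $0$. Each $z_l$ is piecewise linear in the bias, so it has a right derivative $\delta_l$. This vector depends only on $w_1,\dots,w_l$, and $\delta_1$ is the $j$-th unit vector.

Let $l\ge2$. Fix the layers before $l$, and suppose $\delta_{l-1}\ne0$. For neuron $(l,i)$ with weight vector $u$, each of the events $y_{l,i}=0$ and $\langle u,\delta_{l-1}\rangle=0$ has probability at most $1/m$. Negating the weights and bias of the neuron preserves their law. Hence
$$\Pr\big(y_{l,i}>0,\ \langle u,\delta_{l-1}\rangle\ne0\big)\ge\frac12\Big(1-\frac2m\Big)\ge\frac16.$$
On this event, $\delta_{l,i}\neq0$. The $n$ neurons of the layer are conditionally independent, so $\delta_l=0$ has conditional probability at most $(5/6)^n$.

Therefore $\delta_L\ne0$ with probability at least $1-L(5/6)^n$. In that case the left and right derivatives of $z_L$ differ. ∎

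### C.2 Theorem 2 (Main Proof)

Use the network of Lemma C.1, with ReLU at the output neuron and with the hidden activation
$$\sigma(t)=\begin{cases}0&t\le0,\\2t^2-t^3&0<t<1,\\t&t\ge1.\end{cases}$$
This function is $C^1$ and piecewise-analytic. It is positive and increasing on $(0,\infty)$, and it agrees with ReLU on $\mathbb Z$. All neurons are biased, so $\sum_\nu|C_\nu|=1$. The hidden layers form a chain of length $r$ for the output neuron.

Whenever $y=0$, the output is non-differentiable in its bias $b$. Lemma C.1 therefore gives the first bound.

For the second bound, symmetry and conditional independence show that all $y_{r,j}\le0$ with probability at least $2^{-n}$. Then $y=b$, which vanishes with probability $1/m$. ∎

### C.3 Theorem 5 (Main Proof)

We have $p(c)\le1/m$, and (2) gives $L(5/6)^n\le Le^{-n/60}\le m^{-2}$. Since $1-(1-p)^n\ge np(1-np/2)$, Lemma C.2 yields
$$\Delta(c)\ge n\,p(c)\Big(1-\frac n{2m}\Big)\Big(1-\frac1{m^2}\Big).$$

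For $c=(1,0,\dots,0)$ we have $p(c)=1/m$. The right side is then at least $\frac nm(1-\frac nm)$.

For $c$ uniform on $\mathbb M^n$, apply Lemma C.1 with $r=1$ and $\sigma$ the identity, so that the hidden layer has the law of $c$. It gives $\mathbb E_c\,p(c)\ge1/(2m^2\sqrt n)$. As $n\le m$ and $m\ge3$,
$$\mathbb E_c\,\Delta(c)\ge\frac{\sqrt n}{2m^2}\cdot\frac12\cdot\frac89\ge\frac{\sqrt n}{5m^2}.\qquad∎$$
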